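\documentclass{article}
\usepackage[utf8]{inputenc}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}
\mathtoolsset{showonlyrefs}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}
\newcommand{\innerprod}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Complexity of linesearch-based generalized conditional gradient methods without smoothness at the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

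\begin{abstract}
The usual complexity bounds for the generalized conditional gradient method require the objective to be smooth up to the boundary of the feasible set, which excludes entropies.
We show that the method with Armijo-type linesearch needs much less, provided that it starts at an interior point and skips the unit stepsize.
On an $n$-dimensional compact feasible set, it suffices that the gradient be Lipschitz continuous with respect to Hilbert's projective metric.
The Frank--Wolfe gap then falls below $\varepsilon$ in $O(n\varepsilon^{-2})$ iterations, and in $O(n\varepsilon^{-1}\log(1/\varepsilon))$ iterations for convex problems, with constants depending on the Lipschitz constant, the diameter, the starting point, and the linesearch parameters.
The same orders in $\varepsilon$ hold for linear combinations of classical and quantum entropies.
With one more logarithm, the convex bound holds for objectives that are compatible in the sense of Nesterov and Nemirovskii and grow at most logarithmically at the boundary.
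For compatible objectives of unrestricted growth, the worst-case complexity of the monotone method, over all dimensions and tie-breaking rules, is exactly of order $\varepsilon^{-1-\log(1-\beta)/\log(1-\sigma\beta)}$, where $\beta$ is the backtracking factor and $\sigma$ is the Armijo constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper deals with minimizing $f+g$, where $g$ is convex and $f$ is differentiable inside the domain of $g$ but possibly not on its boundary.
Such problems arise in marginal inference \citep{krishnan2015barrier}, quantum key distribution \citep{winick2018reliable}, and optimal experimental design \citep{atwood1980convergent}.
In these applications the objective can be finite at boundary points where its gradient is unbounded or discontinuous, so descent alone does not keep the iterates away from them.

The generalized conditional gradient method \citep{mine1981minimization,bredies2009generalized}, an extension of the method of \citet{frank1956algorithm}, is attractive for these problems because it only minimizes linear perturbations of $g$.
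Its progress is measured by the Frank--Wolfe gap.
If the domain of $g$ is bounded and $\nabla f$ is Lipschitz continuous, the gap falls below $\varepsilon$ in $O(\varepsilon^{-2})$ iterations \citep{lacoste2016convergence}, and in $O(\varepsilon^{-1})$ iterations when $f$ is convex \citep{jaggi2013revisiting}.
These bounds have been extended to H\"older continuous gradients \citep{nesterov2018complexity,ghadimi2019conditional,ito2023parameter} and to affine invariant growth conditions \citep{pena2023affine,zhao2026convergence}.
\citet{yagishita2025convergence} showed that linesearch-based variants converge subsequentially when $\nabla f$ is merely continuous.
That result gives no rate, and it still requires differentiability on the whole domain of $g$.

Less is known about singularities at the boundary.
Bounds of order $\varepsilon^{-1}$ are available for logarithmically homogeneous barriers \citep{zhao2023analysis} and for classes of generalized self-concordant functions \citep{dvurechensky2023generalized,carderera2024scalable}, whose level sets stay away from the singularities.
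The bounds under relative smoothness in \citep{takahashi2025accelerated} involve a Bregman diameter, which is infinite for the entropy on a simplex.
For convex design criteria, \citet{atwood1980convergent} proved that suitable vertex direction methods approach the optimal value even when the optimal design is singular.
\citet{krishnan2015barrier} obtained rates for convex problems by modifying the method so that it works on adaptively contracted feasible sets.
For their entropic objective the complexity is $O(\varepsilon^{-2})$, which is the order typical of nonsmooth convex problems.

We show that no such contraction is needed, and that the rates of the smooth case survive up to logarithms.
The algorithm is the nonmonotone Armijo method analyzed in \citep{yagishita2025convergence}, except that backtracking starts from $\beta$ instead of $1$.
Our main result (Theorem \ref{thm:main}) bounds its complexity when the smoothness of $f$ is measured on a scale that shrinks near the boundary.
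It allows nonconvex $f$ and any modulus of continuity, and the algorithm needs to know neither the scale nor the modulus.
On bounded domains, and for a starting point at which $f$ is nonsingular, it has the following consequences.
\begin{itemize}
    \item Lipschitz or H\"older continuity of $\nabla f$ with respect to a norm can be replaced by the much weaker one with respect to Hilbert's projective metric. The price is a factor of the dimension, and a logarithm in the convex case (Corollary \ref{cor:hilbert}).
    \item For a function with Lipschitz gradient plus any linear combination of Shannon or von Neumann entropies of affine images, the complexity is $O(\varepsilon^{-2})$. It is $O(\varepsilon^{-1}\log(1/\varepsilon))$ if the sum is convex (Corollary \ref{cor:entropy}), which improves the order obtained in \citep{krishnan2015barrier}.
    \item For constrained problems with a compatible objective, the class that \citet{nesterov1994interior} introduced for interior-point methods, the complexity is $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ whenever the values of $f$ grow at most logarithmically at the boundary (Theorem \ref{thm:compatible}). The theorem covers the quantum relative entropy and singular $c$-optimal designs. Its dependence on $\varepsilon$ and on the barrier parameter is optimal up to logarithms among methods that add one vertex per iteration (Proposition \ref{prop:lower}).
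\end{itemize}
We also determine the worst-case complexity of the monotone method for compatible objectives of unrestricted growth (Theorem \ref{thm:exponent}).
It is still polynomial, but its exponent depends on the linesearch parameters.
The matching lower bound uses $O(\log(1/\varepsilon))$ variables and a fixed tie-breaking rule.

The main result does not rest on a uniform bound on the curvature, which can be enormous at individual iterations.
A direction of large curvature points away from the boundary, so a step along it decreases a barrier function.
On the other hand, the Armijo condition bounds the sum of the stepsizes, and hence the total increase of the barrier.
The barrier appears only in the proof.
This accounting is similar to the log-determinant potential argument in online learning \citep{hazan2007logarithmic}, and the barrier inequality behind it is the one that \citet{zhao2023analysis} use when the objective itself is a barrier.

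Section \ref{sec:notation} fixes the setting and proves the barrier estimate.
The complexity bounds are established in Section \ref{sec:complexity}, and Section \ref{sec:conclusion} lists some remaining questions.

\section{Notation and Preliminaries}\label{sec:notation}
Throughout, $\mathbb{E}$ is a Euclidean space with inner product $\innerprod{\cdot}{\cdot}$ and norm $\|\cdot\|$.
For Hermitian matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite.
Our problem is
\begin{equation}\label{problem:general}
    \underset{x\in\mathbb{E}}{\mbox{minimize}} \quad F(x)\coloneqq f(x)+g(x),
\end{equation}
where $g$ is proper, closed, convex, and supercoercive, that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
We fix a starting point $x^0\in\dom g$ and set
\begin{equation}
    D_\theta\coloneqq\theta x^0+(1-\theta)\dom g,\qquad D\coloneqq\bigcup_{0<\theta\le1}D_\theta.
\end{equation}
The sets $D_\theta$ are the contractions used in \citep{krishnan2015barrier}, and they grow as $\theta$ decreases.
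The convex set $D$ contains the relative interior of $\dom g$, and equals it if $x^0$ is a relative interior point.
If $x\in D_\theta$, $v\in\dom g$, and $0\le\tau<1$, then $x+\tau(v-x)\in D_{(1-\tau)\theta}$.

We assume that $f$ is differentiable on an open set containing $D$ and that $F_*\coloneqq\inf_{x\in D}F(x)$ is finite.
We write $\Delta\coloneqq F(x^0)-F_*$.
Nothing is assumed about $f$ on the rest of $\dom g$.
If $f$ is an extended-valued convex function, then $F_*$ is the optimal value of \eqref{problem:general}.

For $x\in D$, the subproblem
\begin{equation}\label{eq:subproblem}
    \argmin_{v\in\mathbb{E}}\left\{\innerprod{\nabla f(x)}{v}+g(v)\right\}
\end{equation}
has a solution by the supercoerciveness of $g$.
The Frank--Wolfe gap
\begin{equation}
    G(x)\coloneqq\max_{v\in\mathbb{E}}\left\{\innerprod{\nabla f(x)}{x-v}+g(x)-g(v)\right\}
\end{equation}
is nonnegative and vanishes exactly when $-\nabla f(x)\in\partial g(x)$.
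If $f$ is convex on $D$, the gradient inequality gives
\begin{equation}\label{eq:gap}
    F(x)-F_*\le G(x).
\end{equation}
We denote the linearization error along a segment by
\begin{equation}
    B(x,v,\tau)\coloneqq f(x+\tau(v-x))-f(x)-\tau\innerprod{\nabla f(x)}{v-x}.
\end{equation}
If $v$ solves \eqref{eq:subproblem} and $0\le\tau<1$, the convexity of $g$ yields
\begin{equation}\label{eq:descent}
    F(x+\tau(v-x))\le F(x)-\tau G(x)+B(x,v,\tau).
\end{equation}

To describe where $f$ may be singular, we take a closed convex pointed cone $K$ with nonempty interior in some Euclidean space, and an affine map $A$, such that
\begin{equation}
    A(\dom g)\subset K,\qquad A(x^0)\in\inter K.
\end{equation}
Then $A(D)\subset\inter K$.
For $x\in D$ and $v\in\dom g$, define
\begin{equation}
    \lambda(x,v)\coloneqq\min\{\lambda\ge1\mid\lambda A(x)-A(v)\in K\}.
\end{equation}
For example, $\lambda(x,v)=\max_iv_i/x_i$ if $\dom g$ is the unit simplex, $K$ is the nonnegative orthant, and $A$ is the identity.
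We assume that
\begin{equation}
    R\coloneqq\sup_{v\in\dom g}\lambda(x^0,v)<\infty,
\end{equation}
which always holds when $\dom g$ is bounded.
For $x\in D_\theta$ we have $A(x)-\theta A(x^0)\in K$, and therefore
\begin{equation}\label{eq:crude}
    \lambda(x,x^0)\le1/\theta,\qquad\lambda(x,v)\le R/\theta\quad(v\in\dom g).
\end{equation}

Let $\Phi$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu$, and write $\|z\|_y\coloneqq\innerprod{\nabla^2\Phi(y)z}{z}^{1/2}$.
We use three standard properties \citep[Chapter 2]{nesterov1994interior}, valid for all $y\in\inter K$:
\begin{enumerate}[(B1)]
    \item $\Phi(ty)=\Phi(y)-\nu\log t$ for $t>0$;
    \item $y+z\in K$ whenever $\|z\|_y\le1$;
    \item $\|z\|_y\le-\innerprod{\nabla\Phi(y)}{z}$ for $z\in K$.
\end{enumerate}
One can take $\nu=n$ for the orthant $\mathbb{R}^n_+$ and for the cone of $n\times n$ positive semidefinite matrices, and the parameters add under products.
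Every cone $K$ as above has such a barrier with $\nu\le\dim K$ \citep{hildebrand2014canonical}.

The next lemma is the key to the analysis.
It shows that \eqref{eq:crude} is far from tight on average, however the points $v^k$ are chosen.

\begin{lemma}\label{lem:length}
Let $x^{k+1}=x^k+\tau_k(v^k-x^k)$ with $v^k\in\dom g$ and $0\le\tau_k<1$ for $k=0,\ldots,N-1$.
Then
\begin{equation}
    \sum_{k=0}^{N-1}\log\left(1+\tau_k\lambda(x^k,v^k)\right)\le(\nu+1)\sum_{k=0}^{N-1}\log\frac{1}{1-\tau_k}+\nu\log R.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in\inter K$ and $z\in K$, let $\mu(y,z)\coloneqq\min\{\mu\ge0\mid\mu y-z\in K\}$.
By (B2) and (B3),
\begin{equation}
    \mu(y,z)\le\|z\|_y\le-\innerprod{\nabla\Phi(y)}{z}.
\end{equation}
Write $\mu=\mu(y,z)$ and let $t\ge0$.
If $0\le\mu'<\mu/(1+t\mu)$, then $t\mu'<1$ and $\mu'/(1-t\mu')<\mu$, so that $\mu'(y+tz)-z=\mu'y-(1-t\mu')z\notin K$.
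Hence $\mu(y+tz,z)\ge\mu/(1+t\mu)$, and the derivative of $t\mapsto\Phi(y+tz)$ is at most $-\mu/(1+t\mu)$.
Integration gives
\begin{equation}\label{eq:barrier-decrease}
    \Phi(y+tz)\le\Phi(y)-\log(1+t\mu(y,z)).
\end{equation}

Now let $y^k=A(x^k)$ and $\mu_k=\mu(y^k,A(v^k))$.
Since $y^{k+1}=(1-\tau_k)\left(y^k+\frac{\tau_k}{1-\tau_k}A(v^k)\right)$, (B1) and \eqref{eq:barrier-decrease} imply
\begin{equation}
    \Phi(y^{k+1})\le\Phi(y^k)-\nu\log(1-\tau_k)-\log(1+\tau_k\mu_k).
\end{equation}
As $\lambda(x^k,v^k)=\max\{1,\mu_k\}$, we have $1+\tau_k\lambda(x^k,v^k)\le(1+\tau_k\mu_k)/(1-\tau_k)$.
Thus
\begin{equation}
    \log\left(1+\tau_k\lambda(x^k,v^k)\right)\le\Phi(y^k)-\Phi(y^{k+1})-(\nu+1)\log(1-\tau_k).
\end{equation}
Finally, $Ry^0-y^N\in K$, so \eqref{eq:barrier-decrease} and (B1) give $\Phi(y^N)\ge\Phi(Ry^0)=\Phi(y^0)-\nu\log R$.
Summing over $k$ proves the claim.
\end{proof}

\section{Complexity results}\label{sec:complexity}
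We study Algorithm \ref{alg:GCGM}, which uses the nonmonotone Armijo rule of \citet{zhang2004nonmonotone}.
It differs from Algorithm 1 of \citep{yagishita2025convergence} only in that the index $i$ starts from $1$, which keeps all trial points in $D$.
The choice $p=1$ gives the ordinary monotone Armijo rule.
None of $K$, $A$, and $\Phi$ is used by the algorithm.

\begin{algorithm}[H]
\caption{Generalized conditional gradient method with Armijo-type linesearch}
    \label{alg:GCGM}
    \begin{algorithmic}
    \STATE {\bfseries Input:} $x^0$, $F_0=F(x^0)$, $\beta,\sigma\in(0,1)$, $p\in(0,1]$, and $\varepsilon>0$.
    \FOR{$k=0,1,2,\ldots$}
    \STATE Compute a solution $v^k$ of \eqref{eq:subproblem} at $x^k$ and let $d^k=v^k-x^k$. Stop if $G(x^k)\le\varepsilon$.
    \STATE Let $\tau_k=\beta^i$ for the smallest $i\in\{1,2,\ldots\}$ satisfying
    \begin{equation}\label{eq:armijo}
        F(x^k+\beta^id^k)\le F_k-\sigma\beta^iG(x^k).
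    \end{equation}
    \STATE Pick $p_{k+1}\in[p,1]$ and let $x^{k+1}=x^k+\tau_kd^k$ and $F_{k+1}=p_{k+1}F(x^{k+1})+(1-p_{k+1})F_k$.
    \ENDFOR
    \end{algorithmic}
\end{algorithm}

The bounds below are expressed through
\begin{equation}\label{eq:T}
    T\coloneqq
    \begin{dcases}
        \frac{4}{p\sigma}\log\left(1+\frac{\Delta}{\varepsilon}\right) & \text{if $f$ is convex on $D$},\\
        \frac{\Delta}{p\sigma\varepsilon} & \text{otherwise},
    \end{dcases}
    \qquad
    \Gamma\coloneqq\frac{T}{1-\beta}+\log R.
\end{equation}
Thus $\Gamma=O(\log(1/\varepsilon))$ in the convex case and $\Gamma=O(1/\varepsilon)$ in general.
We also set
\begin{equation}
    \theta_k\coloneqq\prod_{j<k}(1-\tau_j),\qquad\bar\theta\coloneqq e^{-T/(1-\beta)},\qquad\mathcal{L}\coloneqq\{x\in D_{\bar\theta}\mid F(x)\le F(x^0)\}.
\end{equation}
We first collect the properties that need no smoothness beyond differentiability.
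Assertion (i) is as in \citep{yagishita2025convergence}.

\begin{proposition}\label{prop:property}
Every linesearch in Algorithm \ref{alg:GCGM} is finite.
If the algorithm generates $x^0,\ldots,x^N$, then:
\begin{enumerate}[(i)]
    \item $F(x^{k+1})\le F_{k+1}\le F_k-p\sigma\tau_kG(x^k)$ for $k<N$;
    \item $\sum_{k<N}\tau_k\le T$;
    \item $x^k\in D_{\theta_k}$, $\theta_k\ge\bar\theta$, and $x^k\in\mathcal{L}$ for $k\le N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $x^k\in D$, $F(x^k)\le F_k$, and $G(x^k)>\varepsilon$.
Since $B(x^k,v^k,\tau)=o(\tau)$, \eqref{eq:descent} shows that \eqref{eq:armijo} holds for all large $i$.
The definition of $F_{k+1}$ then gives (i), and the argument continues by induction.

Summing (i) and using $G(x^k)>\varepsilon$, we obtain $\sum_{k<N}\tau_k\le\Delta/(p\sigma\varepsilon)$.
Now let $f$ be convex on $D$.
Put $h_k=F(x^k)-F_*$, $H_k=F_k-F_*+\varepsilon$, and $H_{-1}=H_0$.
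By (i) and \eqref{eq:gap},
\begin{equation}
    H_k-H_{k+1}\ge\frac{p\sigma\tau_k}{2}(h_k+\varepsilon).
\end{equation}
For $k\ge1$, the identity $F_{k-1}-F_k=p_k(F_{k-1}-F(x^k))$ gives
\begin{equation}
    H_{k-1}-H_k\ge p(H_{k-1}-h_k-\varepsilon)\ge0,
\end{equation}
and this is trivially true for $k=0$.
Adding the two inequalities and using $\sigma\tau_k/2\le1$, we get
\begin{equation}
    \frac{p\sigma\tau_k}{2}\le1-\frac{H_{k+1}}{H_{k-1}}\le\log\frac{H_{k-1}}{H_{k+1}}.
\end{equation}
The right-hand sides sum to at most $2\log(1+\Delta/\varepsilon)$, because $H_{-1}=H_0=\Delta+\varepsilon$ and $H_k\ge\varepsilon$.
This proves (ii).

The inclusion $x^k\in D_{\theta_k}$ follows by induction.
Since $-\log(1-\tau)\le\tau/(1-\beta)$ for $0\le\tau\le\beta$, (ii) implies $\theta_k\ge\bar\theta$.
Together with (i), this yields $x^k\in\mathcal{L}$.
\end{proof}

Our smoothness condition treats a step as short when $\tau\lambda(x,v)$, rather than $\tau$, is small.

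\begin{assumption}\label{ass:smooth}
There are $M\ge0$, $\bar t\in(0,1)$, and a nondecreasing function $\omega:(0,\bar t\,]\to[0,\infty)$ with $\lim_{t\downarrow0}\omega(t)=0$ such that
\begin{equation}\label{eq:smooth}
    B(x,v,\tau)\le\tau\,\omega(\tau\lambda(x,v))\,(M+G(x))
\end{equation}
whenever $x\in\mathcal{L}$, $v$ solves \eqref{eq:subproblem}, and $0<\tau\lambda(x,v)\le\bar t$.
\end{assumption}

The trivial choice $K=\mathbb{R}_+$ and $A\equiv1$ gives $\lambda\equiv1$.
With this choice, Assumption \ref{ass:smooth} holds whenever $\dom g$ is compact and $f$ is continuously differentiable around it.
Other cones allow $\nabla f$ to be unbounded or discontinuous at the boundary.
We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:smooth} holds, and let $\delta\in(0,\bar t\,]$ satisfy
\begin{equation}
    \omega(\delta)\le\frac{(1-\sigma)\varepsilon}{M+\varepsilon}.
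\end{equation}
Then Algorithm \ref{alg:GCGM} finds a point $x^N$ with $G(x^N)\le\varepsilon$ for some
\begin{equation}
    N\le\frac{2(\nu+1)\Gamma}{\beta\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $x^0,\ldots,x^N$ are generated.
Let $k<N$ and $\lambda_k=\lambda(x^k,v^k)$.
We have $G(x^k)>\varepsilon$, and $x^k\in\mathcal{L}$ by Proposition \ref{prop:property}.
If $0<\tau\lambda_k\le\delta$, then \eqref{eq:smooth} gives
\begin{equation}
    B(x^k,v^k,\tau)\le\tau(1-\sigma)\frac{\varepsilon(M+G(x^k))}{M+\varepsilon}\le\tau(1-\sigma)G(x^k).
\end{equation}
By \eqref{eq:descent} and $F(x^k)\le F_k$, any such trial stepsize is accepted.
Either $\tau_k=\beta$ or the trial stepsize $\tau_k/\beta$ was rejected.
In both cases
\begin{equation}\label{eq:long-step}
    \tau_k\lambda_k\ge\beta\delta.
\end{equation}
Since $\log(1+t)\ge t/2$ on $[0,1]$, Lemma \ref{lem:length} and Proposition \ref{prop:property} (iii) yield
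\begin{equation}
    \frac{N\beta\delta}{2}\le\sum_{k<N}\log(1+\tau_k\lambda_k)\le(\nu+1)\log\frac{1}{\theta_N}+\nu\log R\le(\nu+1)\Gamma.
\end{equation}
Hence the algorithm stops within the stated number of iterations.
\end{proof}

Each iteration uses one gradient and one subproblem.
By \eqref{eq:crude} and \eqref{eq:long-step}, each linesearch uses $O(1+\Gamma+\log(1/\delta))$ function values.

Our first application needs no structure on the feasible set.
Let $C=\dom g$ be compact with $x^0\in\inter C$, and choose $K=\{(tx,t)\mid x\in C,~t\ge0\}$ and $A(x)=(x,1)$.
Then
\begin{equation}
    d_H(x,y)\coloneqq\log\left(\lambda(x,y)\lambda(y,x)\right)
\end{equation}
is Hilbert's projective metric on $\inter C$.
It satisfies $\|x-y\|\le\diam(C)\,d_H(x,y)$ and places the boundary at infinite distance.
A set without interior points is treated within its affine hull.

\begin{corollary}\label{cor:hilbert}
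Let $C=\dom g$ be compact, $x^0\in\inter C$, and $n=\dim\mathbb{E}$.
Suppose that, for some $L>0$ and $\gamma\in(0,1]$,
\begin{equation}
    \|\nabla f(x)-\nabla f(y)\|\le L\,d_H(x,y)^\gamma\qquad(x,y\in\inter C).
\end{equation}
Then Algorithm \ref{alg:GCGM} stops in $O(n\varepsilon^{-1-1/\gamma})$ iterations, and in $O(n\varepsilon^{-1/\gamma}\log(1/\varepsilon))$ iterations if $f$ is convex, as $\varepsilon\downarrow0$.
The hidden constants depend only on $L\diam(C)$, $\gamma$, $\Delta$, $\log R$, $\beta$, $\sigma$, and $p$.
\end{corollary}

\begin{proof}
Let $\lambda=\lambda(x,v)$ and $x_t=x+t(v-x)$ with $0\le t\le1/2$.
From $A(x_t)=(1-t)A(x)+tA(v)$ we see that $\lambda(x,x_t)\le1-t+t\lambda$ and $\lambda(x_t,x)\le1/(1-t)$.
Therefore
\begin{equation}
    d_H(x,x_t)\le\log\left(1+\frac{t\lambda}{1-t}\right)\le2t\lambda.
\end{equation}
By the mean-value theorem, $B(x,v,\tau)\le\tau L\diam(C)(2\tau\lambda)^\gamma$ for $0\le\tau\le1/2$.
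Thus Assumption \ref{ass:smooth} holds with $M=1$, $\bar t=1/2$, and $\omega(t)=L\diam(C)(2t)^\gamma$.
Theorem \ref{thm:main} applies with $\nu\le n+1$ and $1/\delta=O(\varepsilon^{-1/\gamma})$.
\end{proof}

These exponents are the ones known for gradients that are H\"older continuous with respect to a norm \citep{ghadimi2019conditional,ito2023parameter}.
We next turn to entropies, for which a smaller barrier parameter and explicit constants are available.

\begin{corollary}\label{cor:entropy}
Let $\dom g$ be bounded and
\begin{equation}
    f(x)=f_0(x)+\sum_{j=1}^Jc_j\tr\left(A_j(x)\log A_j(x)\right).
\end{equation}
Suppose that $\nabla f_0$ is $L$-Lipschitz continuous, the $c_j$ are real numbers of any sign, and each $A_j$ is an affine map into the $n_j\times n_j$ Hermitian matrices that is positive semidefinite on $\dom g$ and positive definite at $x^0$.
Let
\begin{equation}
    \nu=\sum_jn_j,\qquad M=L\diam(\dom g)^2+\sum_j|c_j|\sup_{x\in\dom g}\tr A_j(x),
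\end{equation}
and define $R$ by $A=(A_1,\ldots,A_J)$ and the product of the semidefinite cones.
Then Algorithm \ref{alg:GCGM} stops in at most
\begin{equation}
    \frac{6(\nu+1)}{\beta(1-\sigma)}\left(1+\frac{M}{\varepsilon}\right)\Gamma
\end{equation}
iterations.
This is $O(\varepsilon^{-2})$ in general and $O(\varepsilon^{-1}\log(1/\varepsilon))$ if $f$ is convex on $D$.
\end{corollary}

\begin{proof}
Let $\lambda=\lambda(x,v)$ and $0<\tau\le1/2$.
Fix $j$ and write $X=A_j(x)$, $V=A_j(v)$, and $X_\tau=(1-\tau)X+\tau V$.
Since $(1-\tau)X\preceq X_\tau\preceq(1+\tau\lambda)X$, the operator monotonicity of the logarithm gives
\begin{equation}
    -2\tau I\preceq\log X_\tau-\log X\preceq\tau\lambda I.
\end{equation}
The function $X\mapsto\tr(X\log X)$ is convex with gradient $I+\log X$.
Hence its linearization error is nonnegative and at most
\begin{equation}
    \tau\tr\left((V-X)(\log X_\tau-\log X)\right)\le\tau^2\lambda\tr V+2\tau^2\tr X.
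\end{equation}
Summing over $j$ and adding the error of $f_0$, we obtain $B(x,v,\tau)\le3\tau^2\lambda M$.
It remains to apply Theorem \ref{thm:main} with $\bar t=1/2$, $\omega(t)=3t$, and $\delta=(1-\sigma)\varepsilon/(3(M+\varepsilon))$.
\end{proof}

If $x^0$ is a relative interior point, positive definiteness at $x^0$ can always be arranged by restricting $A_j(x)$ to the range of $A_j(x^0)$.
Diagonal maps $A_j$ give the convex tree-reweighted objective of \citep{krishnan2015barrier} and also the nonconvex Bethe free energy.
The key-rate objective, which \citet{winick2018reliable} minimize by a conditional gradient method with exact linesearch, is a convex difference of two von Neumann entropies.
Corollary \ref{cor:entropy} applies to it once the exact linesearch is replaced by \eqref{eq:armijo}.

\subsection{Complexity result for compatible objectives}\label{subsec:compatible}
In the remainder of Section \ref{sec:complexity}, $g$ is the indicator function of a compact convex set $C$.
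Let $\kappa\ge1$ and $U=A^{-1}(\inter K)$.
Following \citet[Section 5.1]{nesterov1994interior}, we call $f$ \emph{$\kappa$-compatible} if it is convex and three times continuously differentiable on $U$ and
\begin{equation}\label{eq:compatible}
    \left|\nabla^3f(x)[h,h,h]\right|\le3\kappa\,\nabla^2f(x)[h,h]\qquad\text{whenever }x\in U\text{ and }A(x\pm h)\in K.
\end{equation}

The basic example is $u(x)^*Y(x)^{-1}u(x)$, where $u$ is an affine vector-valued map and $Y$ is an affine Hermitian matrix-valued map that is positive definite on $U$.
Along a line $x+th$ as in \eqref{eq:compatible}, simultaneous diagonalization writes this function as a sum of terms $|a+bt|^2/(1+ct)$ with $|c|\le1$.
The second derivative of such a term is $2|b-ac|^2/(1+ct)^3$, so \eqref{eq:compatible} holds with $\kappa=1$.
The property is preserved by adding affine functions and by taking positive sums and integrals.
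Hence, for $W\succeq0$, the functions $\tr(WX^{-1})$ and
\begin{equation}
    -\tr(W\log X)=\int_0^\infty\left(\tr\left(W(X+tI)^{-1}\right)-\frac{\tr W}{1+t}\right)dt
\end{equation}
are $1$-compatible on the semidefinite cone.
The same holds, on the product of two such cones, for the quantum relative entropy
\begin{align}
    S(X\|Y)&\coloneqq\tr(X\log X-X\log Y)\\
    &=\tr(X-Y)+\int_0^1(1-t)\innerprod{X-Y}{(t\mathsf{L}_X+(1-t)\mathsf{R}_Y)^{-1}(X-Y)}\,dt,
\end{align}
where $\mathsf{L}_X$ and $\mathsf{R}_Y$ denote left and right multiplication.
This way of verifying compatibility is taken from \citet{fawzi2023optimal}.

For convex $f$, the ratio $B(x,v,t)/t$ is nondecreasing in $t>0$.
Compatibility improves this to a quadratic comparison.

\begin{lemma}\label{lem:comparison}
Let $f$ be $\kappa$-compatible, $x\in D$, $v\in C$, and $0<r\le1/(6\kappa\lambda(x,v))$.
Then, for $|t|\le r$, we have $x+t(v-x)\in U$ and
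\begin{equation}
    B(x,v,t)\le4(t/r)^2B(x,v,r).
\end{equation}
\end{lemma}

\begin{proof}
Let $d=v-x$, $\lambda=\lambda(x,v)$, and $s=6\kappa r\le1/\lambda$.
Then $A(x+sd)\in K$ because $s\le1$, and
\begin{equation}
    A(x-sd)=(1+s-s\lambda)A(x)+s(\lambda A(x)-A(v))\in K.
\end{equation}
Thus $x+td\in U$ for $|t|<s$.
Let $\phi(t)=f(x+td)$.
Applying \eqref{eq:compatible} at $x+td$ with $h=(s-|t|)d$ gives $|\phi'''(t)|\le3\kappa\phi''(t)/(s-|t|)$.
By Gr\"onwall's inequality,
\begin{equation}
    (1-|t|/s)^{3\kappa}\phi''(0)\le\phi''(t)\le(1-|t|/s)^{-3\kappa}\phi''(0).
\end{equation}
For $|t|\le r$, Bernoulli's inequality gives $(1-|t|/s)^{3\kappa}\ge1/2$.
Integrating twice, we obtain $t^2\phi''(0)/4\le B(x,v,t)\le t^2\phi''(0)$ for $|t|\le r$, and the claim follows.
\end{proof}

As a result, the complexity is controlled by the values of $f$ alone.

\begin{theorem}\label{thm:compatible}
Let $g$ be the indicator function of a compact convex set $C$, let $f$ be $\kappa$-compatible, and set
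\begin{equation}\label{eq:M}
    M\coloneqq2\sup\left\{f\left(\frac{x+v}{2}\right)-f(x)\;\middle|\;x\in\mathcal{L},~v\in C\right\}.
\end{equation}
Then Algorithm \ref{alg:GCGM} stops in at most
\begin{equation}
    \frac{48\kappa(\nu+1)}{\beta(1-\sigma)}\left(1+\frac{M}{\varepsilon}\right)\Gamma
\end{equation}
iterations.
This is $O(\varepsilon^{-1}\log(1/\varepsilon))$ if $M$ is bounded independently of $\varepsilon$, in particular if $f$ is bounded on $D$.
It is $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ if $\sup_{D_\theta}f=O(\log(1/\theta))$ as $\theta\downarrow0$.
\end{theorem}

\begin{proof}
The midpoints in \eqref{eq:M} lie in the compact set $D_{\bar\theta/2}\subset U$, so $0\le M<\infty$.
Let $x\in\mathcal{L}$, let $v$ solve \eqref{eq:subproblem}, and put $\lambda=\lambda(x,v)$ and $r=1/(6\kappa\lambda)$.
Since $r\le1/2$ and $\innerprod{\nabla f(x)}{x-v}=G(x)$,
\begin{equation}
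    B(x,v,r)\le2rB(x,v,1/2)\le r(M+G(x)).
\end{equation}
Lemma \ref{lem:comparison} gives $B(x,v,\tau)\le24\kappa\lambda\tau^2(M+G(x))$ for $0<\tau\le r$.
Hence Assumption \ref{ass:smooth} holds with $\bar t=1/(6\kappa)$ and $\omega(t)=24\kappa t$.
Theorem \ref{thm:main} with $\delta=(1-\sigma)\varepsilon/(24\kappa(M+\varepsilon))$ yields the bound.
The last assertion follows from $\log(2/\bar\theta)=O(\log(1/\varepsilon))$.
\end{proof}

We give three examples.
In the first two, $C$ is a compact convex set of $n\times n$ positive semidefinite matrices, $X^0$ is positive definite, and $\nu=n$.
\begin{itemize}
    \item The criterion $f(X)=\tr(WX^{-1})$ with $W\succeq0$ includes $c$-optimal design, where the optimal information matrix may be singular. Since $(X+V)/2\succeq X/2$, we have $M\le2f(X^0)$, and the complexity is $O(\varepsilon^{-1}\log(1/\varepsilon))$.
    \item Computing the relative entropy distance from a state $W$ to $C$, such as the relative entropy of entanglement, amounts to minimizing $f(X)=-\tr(W\log X)$. The same inequality gives $M\le2\log2$, even if $W$ is singular.
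    \item Let $f(x)=S(A_1(x)\|A_2(x))$ with $A_1,A_2$ as in Corollary \ref{cor:entropy}. On $D_\theta$ we have $A_2(x)\succeq\theta A_2(x^0)$, so $f$ grows at most logarithmically. The complexity is $O(\varepsilon^{-1}\log^2(1/\varepsilon))$.
\end{itemize}

The factor $\nu/\varepsilon$ cannot be avoided by any method that adds one vertex per iteration.
The following proof adapts the sparsity argument of \citep{jaggi2013revisiting,lan2013complexity}.

\begin{proposition}\label{prop:lower}
For all positive integers $\nu$ and $N$, there is a $1$-compatible instance on a simplex, with $K=\mathbb{R}^\nu_+$, $\Delta\le1$, $R\le\nu$, and $M\le4$ in \eqref{eq:M}, such that
\begin{equation}
    F(x)-F_*\ge\frac{\nu}{2(N+2\nu)}
\end{equation}
for every $x\in D$ in the convex hull of $x^0$ and $N$ vertices.
\end{proposition}

\begin{proof}
Take an integer $m\ge2(N+2\nu)/\nu$, and let $C$ be the unit simplex of $\mathbb{R}^{\nu\times m}$.
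Let $A(x)=y$ with $y_i=\sum_jx_{ij}$, let $x^0_{i1}=1/\nu$ for all $i$, and define
\begin{equation}
    f(x)=\sum_{i,j}\frac{x_{ij}^2}{y_i}-\frac{1}{\nu}\sum_i\log(\nu y_i).
\end{equation}
This function is $1$-compatible, $f(x^0)=1$, and $R\le\nu$.
On $D$, the first term lies in $[0,1]$.
The second term, with its sign, is nonnegative and increases by at most $\log2$ from $x$ to $(x+v)/2$.
Hence $\Delta\le1$ and $M\le4$.
Evaluating $f$ at the barycenter gives $F_*\le1/m$.

Let $x$ be as in the statement, and let $k_i$ be the number of nonzero entries in its $i$th row.
Then $\sum_ik_i\le N+\nu$ and $\sum_jx_{ij}^2\ge y_i^2/k_i$.
The numbers $u_i=\nu y_i$ have mean $1$, and $au-1-\log u\ge\log a$ for $a,u>0$.
Therefore
\begin{equation}
    f(x)\ge\frac{1}{\nu}\sum_i\left(\left(1+\frac{1}{k_i}\right)u_i-1-\log u_i\right)\ge\frac{1}{\nu}\sum_i\log\left(1+\frac{1}{k_i}\right)\ge\frac{1}{\nu}\sum_i\frac{1}{k_i+1}\ge\frac{\nu}{N+2\nu}.
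\end{equation}
Subtracting $1/m$ proves the claim.
\end{proof}

Thus accuracy $\varepsilon$ requires at least $\nu/(2\varepsilon)-2\nu$ vertices in the worst case over this family.
On the same family, Theorem \ref{thm:compatible} gives $O(\nu\varepsilon^{-1}\log(\nu/\varepsilon))$ iterations.

\subsection{Exact exponent without growth restriction}
It remains to consider compatible objectives, such as $x_1^2/x_2$, for which $M$ may grow polynomially in $1/\varepsilon$.
Here the behavior of the method changes.
Define
\begin{equation}
    \alpha\coloneqq\frac{\log(1-\beta)}{\log(1-\sigma\beta)}>1,\qquad\Lambda\coloneqq\max_{v\in C}f\left(\frac{x^0+v}{2}\right)-F_*.
\end{equation}
The number $\Lambda$ is finite, does not depend on $\varepsilon$, and satisfies $\Lambda\ge\Delta$.

\begin{theorem}\label{thm:exponent}
Let $g$ be the indicator function of a compact convex set, and consider Algorithm \ref{alg:GCGM} with $p=1$.
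\begin{enumerate}[(i)]
    \item If $f$ is $\kappa$-compatible and $0<\varepsilon\le\Delta$, the algorithm stops in at most
    \begin{equation}
        c\,\kappa R\left(1+\frac{\Lambda}{\varepsilon}\right)\left(\frac{\Delta}{\varepsilon}\right)^\alpha
    \end{equation}
    iterations, where $c$ depends only on $\beta$ and $\sigma$.
    \item For every $0<\varepsilon<\sigma(1-\sigma\beta)/2$, there is a $1$-compatible instance on a simplex with $O(\log(1/\varepsilon))$ vertices, with $\Delta=1$, $\Lambda\le3$, and $R\le1/(\sigma\beta)$, that has the following property. If the subproblem always returns the optimal vertex of smallest index, then $G(x^k)\ge F(x^k)-F_*>\varepsilon$ for all
    \begin{equation}
        k\le\frac{\sigma}{2}\left(\frac{1-\sigma\beta}{2\varepsilon}\right)^{1+\alpha}.
    \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We first bound the stepsizes from below.
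Let $x\in D_\theta$, let $v$ solve \eqref{eq:subproblem}, and write $G=G(x)$.
Put $b=\theta/(6\kappa)$ and $x'=x-b(x^0-x)$.
By \eqref{eq:crude} and Lemma \ref{lem:comparison}, $x'\in U$ and
\begin{equation}
    B(x,x^0,-b)\le4B(x,x^0,b)\le4bB(x,x^0,1)\le4b(\Lambda+G).
\end{equation}
Hence $f(x')-f(x)\le b(4\Lambda+5G)$.
With $r=b/(2R)$, we have the convex combination
\begin{equation}
    x+r(v-x)=\frac{r}{b}\,x'+2r\,\frac{x^0+v}{2}+\left(1-\frac{r}{b}-2r\right)x.
\end{equation}
The convexity of $f$ gives
\begin{equation}
    B(x,v,r)\le r(4\Lambda+5G)+2r\Lambda+rG=6r(\Lambda+G).
\end{equation}
Using \eqref{eq:crude} and Lemma \ref{lem:comparison} again, we obtain
\begin{equation}
    B(x,v,\tau)\le\frac{288\kappa R\,\tau^2}{\theta}(\Lambda+G)\qquad(0<\tau\le r).
\end{equation}
Suppose that $x^0,\ldots,x^N$ are generated, and let $\delta=(1-\sigma)\varepsilon/(288\kappa R(\Lambda+\varepsilon))$.
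As in the proof of Theorem \ref{thm:main}, every trial stepsize $\tau\le\delta\theta_k$ is accepted at iteration $k<N$, so that $\tau_k\ge\beta\delta\theta_k$.
Thus $1/\theta_{k+1}-1/\theta_k=\tau_k/\theta_{k+1}\ge\beta\delta$, and
\begin{equation}\label{eq:N-theta}
    N\le\frac{1}{\beta\delta\theta_N}.
\end{equation}

We next bound $\theta_N$.
Let $h_k=F(x^k)-F_*$.
By \eqref{eq:gap} and \eqref{eq:armijo}, $h_{k+1}\le(1-\sigma\tau_k)h_k$.
The convex function $\tau\mapsto(1-\sigma\tau)^\alpha$ agrees with $1-\tau$ at $0$ and at $\beta$, so it is at most $1-\tau$ on $[0,\beta]$.
Consequently $\theta_k\ge(h_k/\Delta)^\alpha$.
Let $l\le N$ be the largest index with $h_l\ge\varepsilon$.
If $l<N$, then $\sigma\varepsilon\sum_{l<k<N}\tau_k\le h_{l+1}<\varepsilon$.
In either case $\sum_{l\le k<N}\tau_k\le2/\sigma$, and hence
\begin{equation}
    \theta_N\ge e^{-2/(\sigma(1-\beta))}\theta_l\ge e^{-2/(\sigma(1-\beta))}(\varepsilon/\Delta)^\alpha.
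\end{equation}
Substitution into \eqref{eq:N-theta} proves (i).

(ii) In the instance below, a first phase of long steps brings the iterate close to the boundary, and a second phase zigzags there.
Let $\rho=1-\sigma\beta$, let $m$ be the largest integer with $\rho^m>2\varepsilon$, and put $h=\rho^m$.
Then $2\varepsilon<h\le2\varepsilon/\rho<\sigma$.
Let $C$ be the unit simplex with vertices $e_0,\ldots,e_{m+2}$, and let $x^0=e_0$.
Define
\begin{equation}
    \ell_j(x)=\sigma\beta(x_0+\cdots+x_{j-1})+x_j,\qquad w=\frac{1}{1+\sigma(1-\beta)}\in\left(\frac12,1\right),\qquad c_j=\frac{(1-\sigma)\rho^{j-1}}{w},
\end{equation}
and
\begin{equation}
    f(x)=f_1(x)+\frac{(x_{m+1}-x_{m+2})^2}{2x_0},\qquad f_1(x)=x_0+\sum_{j=1}^mc_j\frac{x_j^2}{\ell_j(x)}.
\end{equation}
This function is $1$-compatible for $K=\mathbb{R}^{m+1}_+$ and $A(x)=(x_0,\ell_1(x),\ldots,\ell_m(x))$, and $R\le1/(\sigma\beta)$.
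It is nonnegative on $D$ and equals $\theta$ at $\theta e_0+(1-\theta)(e_{m+1}+e_{m+2})/2$.
Hence $F_*=0$ and $\Delta=1$.
If $x\in C$ and $x_0\ge1/2$, then $f(x)\le1+2\sum_{j=1}^mx_j+1/4\le3$, so $\Lambda\le3$.
Since $f$ is positively homogeneous,
\begin{equation}\label{eq:homogeneous}
    G(x)=f(x)-\min_i\partial_if(x).
\end{equation}

\emph{First phase.}
Let $z^0=e_0$ and $z^k=(1-\beta)z^{k-1}+\beta e_k$ for $1\le k\le m$.
At $z^k$, the ratio $x_j/\ell_j(x)$ equals $w$ for $1\le j\le k$ and $0$ for $k<j\le m$.
Thus $f(z^k)=(1-\beta)f(z^{k-1})+c_k\beta w$, and induction gives $f(z^k)=\rho^k$.
Moreover, $\partial_if(z^k)=0$ for $i>k$.
Using $\sigma\beta\sum_{j>i}\rho^{j-1}=\rho^i$, we find
\begin{align}
    \partial_0f(z^k)&=1-\sigma\beta w^2\sum_{j=1}^kc_j\ge\sigma>0,\\
    \partial_if(z^k)&=c_i(2w-w^2)-\sigma\beta w^2\sum_{j=i+1}^kc_j\ge(1-\sigma)(\rho^{i-1}-\rho^i)>0\qquad(1\le i\le k).
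\end{align}
For $k<m$, the subproblem at $z^k$ therefore returns $e_{k+1}$, and $G(z^k)=\rho^k$ by \eqref{eq:homogeneous}.
The first trial point $z^{k+1}$ satisfies \eqref{eq:armijo} with equality.
Hence $x^k=z^k$ and $F(x^k)\ge h>\varepsilon$ for $k\le m$.
At the end of this phase, $f(x^m)=h$ and $x^m_0=(1-\beta)^m=h^\alpha$.

\emph{Second phase.}
Write $u=(x_{m+1}-x_{m+2})/x_0$.
We show by induction that every iterate $x=x^k$ with $k\ge m$ has $(x_0,\ldots,x_m)$ proportional to the corresponding part of $z^m$ and satisfies $|u|\le h/\sigma$.
This is true for $k=m$.
At such an iterate, $\nabla f_1(x)=\nabla f_1(z^m)$ and
\begin{equation}\label{eq:phase-two}
    f(x)=h\,\frac{x_0}{h^\alpha}+\frac{x_0u^2}{2}.
\end{equation}
Since $|u|<1$, we have $\partial_0f(x)>-u^2/2\ge-|u|$.
Also, $\partial_if(x)>0$ for $1\le i\le m$, and $\partial_{m+1}f(x)=-\partial_{m+2}f(x)=u$.
The subproblem thus returns $e_{m+1}$ or $e_{m+2}$, and $G(x)=f(x)+|u|$.

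A step of size $\tau$ preserves the proportionality.
It increases $1/x_0$ by $\xi\coloneqq\tau/((1-\tau)x_0)$ and replaces $|u|$ by $\bigl|\xi-|u|\bigr|$.
By \eqref{eq:phase-two}, the new function value is
\begin{equation}
    (1-\tau)f(x)+\frac{(1-\tau)x_0}{2}\left(\xi^2-2\xi|u|\right)=f(x)-\tau G(x)+\frac{\tau\xi}{2}.
\end{equation}
Since $f(x)\le h$ by monotonicity, the accepted step satisfies
\begin{equation}
    \xi\le2(1-\sigma)G(x)\le2(1-\sigma)(h+|u|)\le\frac{2h}{\sigma}.
\end{equation}
In particular, $\xi-|u|\le2(1-\sigma)h+(1-2\sigma)|u|$.
The right-hand side is affine in $|u|$ and is at most $h/\sigma$ at both $|u|=0$ and $|u|=h/\sigma$.
Since also $\xi-|u|\ge-h/\sigma$, the induction is complete.

It follows that $1/x^k_0\le h^{-\alpha}+2(k-m)h/\sigma$.
As long as $k-m\le\sigma/(2h^{1+\alpha})$, we have $x^k_0\ge h^\alpha/2$, and \eqref{eq:phase-two} gives $F(x^k)\ge h/2>\varepsilon$.
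By \eqref{eq:gap}, the algorithm does not stop at any of these iterates.
The inequality $h\le2\varepsilon/\rho$ completes the proof.
\end{proof}

In Theorem \ref{thm:compatible} with bounded $M$, the parameters $\beta$ and $\sigma$ affect only the constant.
In Theorem \ref{thm:exponent} they determine the exponent.
For $\beta=1/2$, the exponent $1+\alpha$ is about $3.41$ when $\sigma=1/2$, exceeds $10^4$ for the customary value $\sigma=10^{-4}$, and tends to $2$ as $\sigma\uparrow1$.
In particular, the growth restrictions in Theorem \ref{thm:compatible} cannot simply be dropped.

\section{Conclusion}\label{sec:conclusion}
We have shown that the generalized conditional gradient method with Armijo-type linesearch, run without the unit stepsize, needs smoothness only on the scale given by the projective geometry of the feasible set.
Under Assumption \ref{ass:smooth}, it retains the complexity of the smooth case up to a barrier parameter and logarithmic factors.
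This covers convex and nonconvex entropic objectives on bounded domains, and compatible objectives of moderate growth.
For general compatible objectives, we have found the exact worst-case exponent of the monotone method.

Several questions remain.
We do not know whether the logarithm in the convex bounds or the factor $\nu$ in the nonconvex bounds can be removed.
Our proof also uses the fact that backtracking restarts at every iteration.
It therefore does not cover the parameter-free method of \citet{ito2023parameter}, which carries a curvature estimate from one iteration to the next.

\end{document}
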